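# Certifying approximate normality in high dimension with kernel methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely $n$ observations in a Hilbert space can certify the Gaussian model. Let $\Delta$ be the squared Wasserstein distance from their distribution to the family of all Gaussians, and $D$ the distortion-rate function of their covariance. From the Gram matrix alone, we build an upper confidence bound on $\Delta$ whose excess is essentially $D\big(\log\frac{n}{\Delta+1/n}\big)$. A matching lower bound holds even when the mean and covariance are known. Both results are dimension-free and assume only four moments. For polynomially decaying eigenvalues they give the exact minimax constants for testing normality at every small tolerance and for estimating $\Delta$.

## 1 Introduction

Data mapped into a reproducing kernel Hilbert space (RKHS) are often modelled as Gaussian, for instance in classification [2]. Kellner and Celisse [11] designed the Laplace-MMD (L-MMD) test to check this assumption. Their experiments suggest that its power resists the dimension, and they ask how much is lost by estimating the mean and covariance. They later calibrated the test with estimated parameters [12]. Their power bounds are expressed through the discrepancy used by the test itself, so they do not say how close to Gaussian an accepted distribution must be.

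That is the information a user needs. With a bounded kernel the embedded data are bounded, hence never Gaussian unless they are constant, and every consistent test eventually rejects. The useful output is a guaranteed upper bound on

$$\Delta(P)=\inf_{Q\ \text{Gaussian}}W_2^2(P,Q),\tag{1}$$

where $W_2$ is the quadratic Wasserstein distance. Such a bound controls the error of the best Gaussian model on all Lipschitz functions at once.

Our main contribution is to identify the best possible bound. Let $D_\Sigma$ be Shannon's distortion-rate function of the covariance $\Sigma$, and put

$$R_n(\tau)=\log\frac{n}{\tau+1/n}.$$

For distributions with $\Delta(P)\le\tau$, the smallest value that can be certified is essentially

$$\tau+D_\Sigma\big(R_n(\tau)\big).\tag{2}$$

This single formula covers the test of exact normality ($\tau=0$, rate $2\log n$), the estimation of $\Delta(P)$ (rate $\log n$), and the whole transition between them. Our procedure does not know the mean, $\Sigma$ or $\tau$. The lower bound applies to procedures that know all three.

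Section 2 sets the framework and reviews earlier work. Section 3 presents the procedure, and Section 4 states its guarantees and its optimality. Section 5 works out the effect of the dimension. The two main theorems are proved in the appendices.

## 2 Wasserstein goodness-of-fit in high dimension

### 2.1 Statistical framework

Let $Y_1,\dots,Y_n$ be i.i.d. in a separable Hilbert space $\mathcal H$, with law $P$, mean $\mu$ and covariance $\Sigma$. Typically $Y_i=k(X_i,\cdot)$ for a kernel $k$. We write $\lambda_1\ge\lambda_2\ge\dots$ for the eigenvalues of $\Sigma$ and $P_n$ for the empirical measure. Degenerate Gaussians are allowed in (1).

Let $\mathcal P$ be the set of laws such that

$$\mathbb E\|Y-\mu\|^2\le1,\qquad \mathbb E\|Y-\mu\|^4\le4 .$$

It contains all embeddings by kernels with $k(x,x)\le 1$ and all Gaussians with $\operatorname{tr}\Sigma\le1$. Any law with a fourth moment belongs to it after rescaling. Let $\mathcal P(\Sigma)$ be the set of centered laws in $\mathcal P$ with covariance exactly $\Sigma$.

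Given a tolerance $\tau\ge0$ and a gap $g>0$, consider

$$H_0:\ \Delta(P)\le\tau\qquad\text{against}\qquad H_1:\ \Delta(P)\ge\tau+g .$$

Fix $\alpha\in(0,1/2)$. The *minimax gap* $g_n(\Sigma,\tau)$ is the infimum of the $g$ for which some test has Type-I and Type-II errors at most $\alpha$ over $\mathcal P(\Sigma)$.

### 2.2 Transport-based tests and estimators

On the real line, $\Delta(P_n)$ divided by the variance is the normality statistic of del Barrio et al. [5]. Multivariate Wasserstein tests are studied in [8], and the geometry and computation of the nearest Gaussian in [20].

Existing minimax theory mainly concerns a fixed null distribution, or two samples, on a bounded space. Testing rates are given in [6, 7], and under privacy constraints in [13]. Estimating a Wasserstein distance in fixed dimension is known to be almost as hard as estimating the measure [10, 14, 17]. These results lose constants, and often logarithms. In infinite dimension the rates are themselves typically logarithmic, so the difference between testing and estimation lies in the constant.

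The closest result on tolerance is due to Canonne, Jain, Kamath and Li [3]. On $N$ points, in total variation and at a constant gap, tolerance $\tau$ requires $\sqrt N+\tau N$ observations up to logarithms. Our quantity $e^{R_n(\tau)}$ plays the role of $N$. To our knowledge, no minimax result was available for the composite functional (1) in a Hilbert space.

### 2.3 The distortion-rate function

For a sequence $\rho$ in $[0,1)$, put $I(\rho)=-\frac12\sum_j\log(1-\rho_j^2)$.

**Definition 2.1 (Distortion-rate function).**
$$D_\Sigma(R)=\inf\Big\{\sum_j\lambda_j(1-\rho_j^2):\ I(\rho)\le R\Big\}.$$

The classical reverse water-filling formula [4, Chapter 10] gives $D_\Sigma(R)=\sum_j\min(\lambda_j,\theta)$, where the *water level* $\theta$ solves $\frac12\sum_j\log_+(\lambda_j/\theta)=R$. This function governs the quantization of Gaussian processes [15].

It is nonincreasing in $R$, and $S\preceq\Sigma$ implies $D_S\le D_\Sigma$. Since $\sum_j\rho_j^2\le2I(\rho)$, the definition and Weyl's inequality give

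$$D_\Sigma(R)\ge\operatorname{tr}\Sigma-2R\lambda_1,\qquad |D_\Sigma(R)-D_S(R)|\le|\operatorname{tr}(\Sigma-S)|+2R\|\Sigma-S\|_{op}.\tag{3}$$

## 3 New normality certificate in RKHS

### 3.1 Goal

We want a statistic $\widehat\Delta$ that exceeds $\Delta(P)$ with high probability for every $P\in\mathcal P$, and is otherwise as small as possible. Two properties of $\Delta$ explain formula (2).

**Proposition 3.1.** *Let $Y\sim P$.*

*(i) Any Gaussian variable coupled with $Y$ can be replaced, without increasing its $L^2$ distance to $Y$, by a Gaussian $Z$ with mean $\mu$ such that $Y-Z$ is uncorrelated with $Z$. The covariance $S$ of $Z$ then satisfies $S\preceq\Sigma$ and $\operatorname{tr}(\Sigma-S)=\mathbb E\|Y-Z\|^2$.*

*(ii) If $P$ is supported on at most $N$ points, then $\Delta(P)\ge D_\Sigma(\log N)$.*

*Proof.* (i) Write the given Gaussian variable as $z_0+\sum_kz_k\xi_k$, with $z_k\in\mathcal H$ and i.i.d. standard normal $\xi_k$. The orthogonal projection of $Y$ on the space of all such series is $Z=\mu+\sum_k\mathbb E[Y\xi_k]\,\xi_k$. It has the stated properties.

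(ii) We may assume that $Y$ is centered and has full rank in $\mathbb R^d$. After projection and centering, a Gaussian competitor is $Z=A\xi$ with $\xi\sim\mathcal N(0,I_d)$. In the eigenbasis of $\Sigma$, put $U=\Sigma^{-1/2}Y$, $M=\mathbb E[U\xi^\top]$ and $\rho_j^2=(MM^\top)_{jj}$. As $Z_j$ is linear in $\xi$, we have $\mathbb E(Y_j-Z_j)^2\ge\lambda_j(1-\rho_j^2)$.

Let $h$ denote differential entropy. The mutual information between $U$ and $\xi$ is at most $\log N$, and $\xi-M^\top U$ has covariance $I_d-M^\top M$. The maximum entropy property of Gaussians and Hadamard's inequality yield

$$\log N\ge h(\xi)-h(\xi-M^\top U)\ge-\tfrac12\log\det(I_d-M^\top M)=-\tfrac12\log\det(I_d-MM^\top)\ge I(\rho).\qquad\square$$

Part (ii) adapts Shannon's converse argument; see [1] for related transport inequalities. Here the distortion-rate function is that of the discrete law's covariance, whichever Gaussian is used.

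Heuristically, certifying less than $D_\Sigma(\log N)$ requires ruling out laws with $N$ atoms. Under such a law, a fraction $n/N$ of the observations are repeated. To be conclusive, this fraction must exceed both $1/n$ and the tolerance $\tau$. This gives $\log N\approx R_n(\tau)$.

### 3.2 New procedure

Fix $\eta\in(0,1)$ and put $a=\eta/25$. From now on $C$ denotes constants depending only on $\eta$, and $n$ is large in terms of $\eta$.

Let $S$ be a covariance with eigenvalues $s_j$ and water level $\theta$ at rate $R$. Its *$R$-profile* is the sequence defined by

$$\rho_j^2=(1-\theta'/s_j)_+,\qquad \theta'=\max(\theta,n^{-a}),$$

with $\rho_j=0$ when $s_j=0$. Let $d$ be the number of nonzero $\rho_j$, and put $\sigma_j^2=1-\rho_j^2$ and $\gamma=\mathcal N(0,I_d)$. For $G\sim\gamma$, the vector $\rho u+\sigma G$ (coordinatewise products) has density

$$m(u,z)=\prod_{j\le d}\frac1{\sigma_j}\exp\Big(\frac{z_j^2}2-\frac{(z_j-\rho_ju_j)^2}{2\sigma_j^2}\Big)$$

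with respect to $\gamma$. This is Mehler's kernel. It integrates to $1$ against $\gamma$ in each variable. Up to a rescaling of the coordinates and a weight on each argument, it is the Laplace kernel $e^{\langle\cdot,\cdot\rangle/\theta'}$ used in [11] with $\theta'=1$.

#### 3.2.1 Algorithm

1. **Input:** the Gram matrix and $\eta$. Take three disjoint blocks of $\ell=\lfloor n/3\rfloor$ observations.
2. On the first block, compute the empirical mean $\hat\mu$ and covariance $\widehat\Sigma=\sum_j\hat\lambda_j\hat e_j^{\otimes2}$ by kernel PCA.
3. For each $r\in\{1,1+a,1+2a,\dots\}$ with $r\le2-3a$:
   - (a) Take the $(r\log n)$-profile $\rho$ of $\widehat\Sigma$.
   - (b) Compute the scores $\big(\hat\lambda_j^{-1/2}\langle Y-\hat\mu,\hat e_j\rangle\big)_{j\le d}$. Call them $U_1,\dots,U_\ell$ on the second block and $U_1',\dots,U_\ell'$ on the third.
   - (c) Compute $\hat L_r$ from (4) below, and *accept* $r$ if $\hat L_r\le n^{-a^2/64}$.
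4. **Output:**
$$\widehat\Delta=n^{-a^2/1000}+\min\Big\{\Delta(P_n),\ \min_{r\ \text{accepted}}D_{\widehat\Sigma}(r\log n)\Big\}.$$

#### 3.2.2 Clipped Laplace statistic

Put $N=n^{r+a}$, $B=n^{r-1+2a}$ and $\bar m=m\mathbf 1_{m\le N}$. Draw independent $G_i\sim\gamma$ and set

$$V_i=\rho U_i+\sigma G_i,\qquad \chi_i=\mathbf 1\{m(U_i,V_i)\le N\},\qquad \hat f(z)=\frac1\ell\sum_{j=1}^\ell\bar m(U_j',z).$$

The statistic is

$$\hat L_r=\frac1\ell\sum_{i=1}^\ell\chi_i\min\big(\hat f(V_i),B\big)-\frac2\ell\sum_{i=1}^\ell\chi_i+1 .\tag{4}$$

It has the same three terms as the L-MMD statistic, and it counts near-coincidences in the spirit of [18]. The truncation at $N$ controls its variance. The clipping at $B$ limits the influence of a small non-Gaussian part of $P$.

**Proposition 3.2.** *Condition on the first block. Let $p$ be the density of $V_1$ with respect to $\gamma$, and put $\mathrm{TV}=\frac12\int|p-1|\,d\gamma$, $\mathrm{KL}=\int p\log p\,d\gamma$ and $q=\mathbb P(\chi_1=0)$. For every $P$,*

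$$\mathbb E(\mathrm{TV}^2-\hat L_r)_+\le Cn^{-a},\qquad \mathbb E(\hat L_r)_+\le6\,\mathrm{TV}+3q+B\,\mathrm{KL}+Cn^{-a}.$$

*Proof.* Let $f=\mathbb E\hat f$. Then $0\le f\le p$, $\int(p-f)\,d\gamma=q$, and $\mathbb E[\chi_1\varphi(V_1)]=\int\varphi f\,d\gamma$ for all $\varphi\ge0$. Put $w=\min(1,4/f)$, and let $L^*$ be (4) with $\min(\hat f,B)$ replaced by $w\hat f$. Then

$$\mathbb EL^*=\int\big(f\min(f,4)-2f+1\big)\,d\gamma .$$

The integrand lies between $(1-f)_+^2$ and $3|f-1|$. Since $\mathrm{TV}=\int(1-p)_+\,d\gamma\le\int(1-f)_+\,d\gamma$, we get $\mathrm{TV}^2\le\mathbb EL^*\le6\,\mathrm{TV}+3q$.

The first term of $L^*$ is a two-sample U-statistic with kernel $\chi\,w(V)\,\bar m(U',V)\in[0,N]$. Its conditional means given $(U,V)$ and given $U'$ are $\chi\,(wf)(V)$ and $\int wf\,\bar m(U',\cdot)\,d\gamma$. Both are at most $4$. By Hoeffding's decomposition its variance is at most $4N/\ell^2+32/\ell$. Hence $\mathbb E|L^*-\mathbb EL^*|\le Cn^{-a}$.

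It remains to compare $\hat L_r$ with $L^*$ through

$$w\hat f-(w\hat f)^2/B\ \le\ \min(\hat f,B)\ \le\ w\hat f+(1-w)B .$$

Pointwise, $\mathbb E(w\hat f)^2\le w^2(f^2+Nf/\ell)\le16+4N/\ell$. So the left correction costs at most $Cn^{-a}$ in expectation. The right one costs $B\int(f-4)_+\,d\gamma\le B\,\mathrm{KL}$, because $f\le p$ and $(x-4)_+\le x\log x-x+1$. $\square$

## 4 Theoretical assessment

In this section $c=a^2/2000$, and $n_0(\eta)$ depends only on $\eta$. In particular neither depends on $\mathcal H$ or $\Sigma$.

### 4.1 Validity and accuracy

**Theorem 4.1 (Certificate).** *For $n\ge n_0(\eta)$ and every $P\in\mathcal P$, with probability at least $1-n^{-c}$,*

$$\Delta(P)\ \le\ \widehat\Delta\ \le\ \Delta(P)+D_\Sigma\big((1-\eta)R_n(\Delta(P))\big)+n^{-c},$$

*and $|D_{\widehat\Sigma}(R)-D_\Sigma(R)|\le n^{-c}$ for all $R\le2\log n$.*

The proof is in Appendix A. Two features deserve mention.

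- The excess adapts to the unknown $\Delta(P)$. Its rate moves from $\log n$ to $2\log n$ as $P$ approaches the Gaussian family.
- Estimating $\mu$ and $\Sigma$ acts in the proof like an extra tolerance of about $1/n$. This is exactly the size at which tolerance stops affecting $R_n$.

### 4.2 Type-I and Type-II errors

**Corollary 4.2.** *Let $\tau\in[0,1]$ and $n\ge n_0(\eta)$. Reject $H_0$ when*
$$\widehat\Delta>\tau+D_{\widehat\Sigma}\big((1-\eta)R_n(\tau)\big)+2n^{-c}.$$
*The Type-I error is at most $n^{-c}$ for all $P\in\mathcal P$ with $\Delta(P)\le\tau$. The Type-II error is at most $n^{-c}$ for all $P\in\mathcal P$ with*
$$\Delta(P)>\tau+D_\Sigma\big((1-\eta)R_n(\tau)\big)+3n^{-c}.$$

*Proof.* Apply Theorem 4.1, noting that $\tau\mapsto D_\Sigma((1-\eta)R_n(\tau))$ is nondecreasing. $\square$

### 4.3 Optimality

**Theorem 4.3 (Lower bound).** *Let $n\ge n_0(\eta)$, $0<\operatorname{tr}\Sigma\le1$ and $0\le\tau\le\lambda_1/3$. Put $g=D_\Sigma((1+\eta)R_n(\tau))-n^{-c}$. Every test $\psi$ with values in $[0,1]$ satisfies*

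$$\sup_{P\in\mathcal P(\Sigma),\ \Delta(P)\le\tau}\mathbb E_P\psi\ +\sup_{P\in\mathcal P(\Sigma),\ \Delta(P)\ge\tau+g}\mathbb E_P(1-\psi)\ \ge\ 1-n^{-c}.$$

The proof is in Appendix B. Apart from the polynomially small remainder, the two theorems differ only by the factors $1\pm\eta$ in the rate. Call $\Sigma\neq0$ *regular* if

$$\lim_{\eta\to0}\ \liminf_{R\to\infty}\ \frac{D_\Sigma((1+\eta)R)}{D_\Sigma(R)}=1 .$$

Polynomially decaying spectra are regular (Section 5).

**Corollary 4.4 (Exact constants).** *Let $\Sigma$ be regular with $\operatorname{tr}\Sigma\le1$. As $n\to\infty$, uniformly in $\tau\in[0,\lambda_1/3]$,*

$$g_n(\Sigma,\tau)\sim D_\Sigma\Big(\log\frac n{\tau+1/n}\Big).$$

*Moreover, with the infimum over all estimators,*

$$\inf_T\sup_{P\in\mathcal P(\Sigma)}\mathbb E_P|T-\Delta(P)|\sim\tfrac12D_\Sigma(\log n).$$

*Both values are attained by procedures that know neither $\mu$ nor $\Sigma$.*

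*Proof.* Iterating the regularity condition shows that $D_\Sigma(R)$ decays at most polynomially in $R$. The terms $n^{-c}$ are therefore negligible. The first claim follows from Corollary 4.2 and Theorem 4.3 as $\eta\to0$.

For the second, let $T$ be $\widehat\Delta-\frac12D_{\widehat\Sigma}(\log n)$ clipped to $[0,1]$. Since $R_n(\Delta(P))\ge\log(n/2)$, Theorem 4.1 bounds its risk by

$$D_\Sigma\big((1-\eta)\log(n/2)\big)-\tfrac12D_\Sigma(\log n)+3n^{-c}.$$

Conversely, given any $T$, apply Theorem 4.3 with $\tau=n^{-\eta}$ to $\psi=\min(1,(T-\tau)_+/g)$. Each error of $\psi$ is at most the maximal risk of $T$ divided by $g$. That risk is thus at least $(1-n^{-c})g/2$, and $g\ge D_\Sigma((1+\eta)^2\log n)-n^{-c}$.

Finally, let $\eta=\eta_n\to0$ so slowly that $n\ge n_0(\eta_n)$ and $n^{-c}\le e^{-\sqrt{\log n}}$. This one choice works for every regular $\Sigma$. $\square$

## 5 Influence of the dimension

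Let $\tau\le\lambda_1/3$ and suppose that $\tau+1/n=n^{-b+o(1)}$, so that $R_n(\tau)\sim(1+b)\log n$. Exact normality corresponds to $b=1$, and a fixed positive tolerance to $b=0$.

### 5.1 Finite-dimensional case

For $\Sigma=I_d/d$ we have $D_\Sigma(R)=e^{-2R/d}$. Fix a gap $g\in(0,1)$ and $b\in(0,1]$. As $d\to\infty$, the testing problem changes from impossible to solvable at

$$n=(1/g)^{\,d/(2+2b)+o(d)} .$$

So no normality test keeps its power against all distant alternatives as the dimension grows. Exact normality costs $(1/g)^{d/4}$ observations. A slowly vanishing tolerance squares this number.

### 5.2 Infinite-dimensional case

Suppose $\lambda_j\sim Lj^{-s}$ with $s>1$. If $d$ eigenvalues lie above the water level, then $R\sim sd/2$ and $D_\Sigma(R)\sim Lsd^{1-s}/(s-1)$. Hence $\Sigma$ is regular and

$$g_n(\Sigma,\tau)\sim\frac{Ls}{s-1}\Big(\frac s{2(1+b)\log n}\Big)^{s-1}.$$

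| Covariance | Gap at $\tau=0$ | Gap at fixed $\tau>0$ | Estimation risk |
|---|---|---|---|
| Brownian motion on $[0,1]$ | $\dfrac1{\pi^2\log n}$ | $\dfrac2{\pi^2\log n}$ | $\dfrac1{\pi^2\log n}$ |
| $\lambda_j=\frac12j^{-2}$ | $\dfrac1{2\log n}$ | $\dfrac1{\log n}$ | $\dfrac1{2\log n}$ |

The second row is the spectrum simulated in [11]. Only about $(1+b)\log n$ of its eigenvalues lie above the water level, whatever the ambient dimension. This is consistent with the stable power reported there.

If $\lambda_j\asymp e^{-sj}$, then $\Sigma$ is not regular. The two theorems still give the exact exponent, $\log(1/g_n)\sim2\sqrt{s(1+b)\log n}$.

## 6 Conclusion

The accuracy with which a sample can support the Gaussian model is given by the distortion-rate function at rate $\log\frac n{\tau+1/n}$. For regular covariances, estimating the mean and covariance costs nothing to first order, even in the constant. This answers the question of [11] in the minimax sense.

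Three limitations remain. The constants $c$ and $n_0$ are far from practical values. Step 3 of the algorithm takes polynomial time, but we make no such claim for $\Delta(P_n)$. Finally, the lower bound is a worst case over $\mathcal P(\Sigma)$, and a given kernel on low-dimensional inputs may allow a smaller excess.

## A Proof of Theorem 4.1

In both appendices, "w.h.p." means with probability at least $1-Cn^{-a^2/64}$. We use freely that $\sqrt\Delta$ is 1-Lipschitz for $W_2$ and that $\Delta(P)\le\operatorname{tr}\Sigma$.

### A.1 Main proof

Put $\zeta=n^{a-1/2}$ and $\delta=\Delta(P)+1/n$. By the fourth moment bound and Markov's inequality, w.h.p.

$$\|\hat\mu-\mu\|+\|\widehat\Sigma-\Sigma\|_{HS}+|\operatorname{tr}(\widehat\Sigma-\Sigma)|\le\zeta ,\tag{5}$$

and the same holds for the mean and covariance of $P_n$. With (3), this proves the last assertion of the theorem.

Fix a Gaussian $Z$ as in Proposition 3.1(i), with covariance $S$ and $\mathbb E\|Y-Z\|^2\le\delta$.

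**1. The plug-in value is not too small.** We show that w.h.p.

$$\Delta(P_n)\ge\Delta(P)-Cn^{-a/3}.\tag{6}$$

By translation, assume $\mu=0$ in this step. Let $\Pi$ project on the eigenvectors of $\Sigma$ with $\lambda_j>n^{-a}$. Its rank is $d\le n^a$. Write $Y=\bar Y+Y'+Y''$, where

$$\bar Y=\Pi Y\,\mathbf 1_{\|Y\|\le n^a},\qquad Y'=\Pi Y-\bar Y,\qquad Y''=Y-\Pi Y .$$

Let $\Gamma$ be the functional of Lemma A.1, and $\Gamma_n$ the same functional under $P_n$. Since $\mathbb E\|Y'\|^2\le4n^{-2a}$, we have $\Gamma(\bar Y)\le\Gamma(Y)+2n^{-a}$, and w.h.p. $\Gamma_n(Y')\le n^{-a/2}$. Proposition 3.1(ii) and (3) give, w.h.p.,

$$\Gamma_n(Y'')^2\le2(n^{-a}+\zeta)\log n .$$

Next, $\Gamma_n(\bar Y)=\sup_AF_A$ over $d\times d$ matrices with $\|A\|_{HS}\le1$. Here $F_A$ is the maximum of $\mathbb E\langle\bar Y_J,A\xi\rangle$, for the given sample, over couplings of a uniform index $J$ with $\xi\sim\mathcal N(0,I_d)$. Averaging the optimal couplings over the sample gives a coupling of $\bar Y$ with $\xi$. Thus $\mathbb EF_A\le\Gamma(\bar Y)$.

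By Hölder's inequality and $\mathbb E|A\xi|^4\le3$, changing one observation changes $F_A$ by at most $2n^a3^{1/4}n^{-3/4}\le3n^{a-3/4}$. Lemma A.5 then gives

$$\mathbb P\big(F_A>\Gamma(\bar Y)+n^{-a}\big)\le\exp\big(-\tfrac29n^{1/2-4a}\big).$$

The map $A\mapsto F_A$ is $n^a$-Lipschitz, and the unit ball has an $n^{-2a}$-net with at most $(3n^{2a})^{d^2}$ points. As $6a<1/2$, a union bound yields $\Gamma_n(\bar Y)\le\Gamma(\bar Y)+2n^{-a}$ w.h.p.

By subadditivity, $\Gamma_n(Y)\le\Gamma(Y)+n^{-a/3}$. Lemma A.1 and (5) now give (6).

**2. The plug-in value is not too large.** We show that w.h.p.

$$\Delta(P_n)\le\Delta(P)+D_\Sigma\big((1-2a)\log n\big)+Cn^{-a^2/64}.\tag{7}$$

The argument combines Proposition 3.1(i) with the soft covering method of information theory [9]. Write $S=\sum_js_je_j^{\otimes2}$ and let $\rho$ be its $((1-2a)\log n)$-profile. With $G\sim\gamma$ independent of $(Y,Z)$, define

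$$\xi=\big(s_j^{-1/2}\langle Z-\mu,e_j\rangle\big)_{j\le d},\qquad V=\rho\xi+\sigma G,\qquad Z'=\mu+\sum_{j\le d}s_j^{1/2}\rho_jV_je_j .$$

The law $Q$ of $Z'$ is Gaussian. The difference $Z-Z'$ is linear in $(Z-\mu,G)$, hence uncorrelated with $Y-Z$. By Lemma A.2 and $S\preceq\Sigma$,

$$\mathbb E\|Y-Z'\|^2=\mathbb E\|Y-Z\|^2+\sum_js_j\sigma_j^2\le\delta+D_\Sigma\big((1-2a)\log n\big)+4n^{-a}\log n .\tag{8}$$

Extend the sample to i.i.d. pairs $(Y_i,\xi_i)$. Let $Q_n$ be the law of $Z'$ when $(Y,\xi)$ is drawn uniformly among these pairs. Then $W_2^2(P_n,Q_n)$ is at most the empirical mean of $\mathbb E[\|Y-Z'\|^2\mid Y,\xi]$, a variable with bounded variance. So w.h.p. it exceeds (8) by at most $\zeta$.

Under this empirical draw, $V$ has density $\frac1n\sum_im(\xi_i,\cdot)$. Let $\bar p$ be the same average with $m$ replaced by $m\mathbf 1\{m\le n^{1-a}\}$. Pointwise, $\mathbb E\bar p\le1$ and $\operatorname{Var}\bar p\le n^{-a}$. Lemma A.3 gives $\int(1-\mathbb E\bar p)\,d\gamma\le n^{-a^2/8}$. Therefore

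$$\mathbb E\,\mathrm{TV}(Q_n,Q)\le\mathbb E\int(1-\bar p)_+\,d\gamma\le n^{-a/2}+n^{-a^2/8}.$$

Since $\mathbb EQ_n=Q$, Lemma A.4 and the Cauchy–Schwarz inequality give $\mathbb EW_2^2(Q_n,Q)\le Cn^{-a^2/16}$. Hence $W_2(Q_n,Q)\le n^{-a^2/64}$ w.h.p. The triangle inequality proves (7).

**3. Accepted rates are valid.** In this step and the next, condition on a first block satisfying (5). Fix $r$ in the grid. Then $d\le2n^a$ and $\sigma_j^2\ge n^{-a}/2$.

Let $Y$ be a fresh observation with score vector $U$. Put $V=\rho U+\sigma G$ and

$$\tilde Y=\hat\mu+\sum_{j\le d}\hat\lambda_j^{1/2}\rho_jV_j\hat e_j=\hat\mu+A(Y-\hat\mu)+\sum_{j\le d}\hat\lambda_j^{1/2}\rho_j\sigma_jG_j\hat e_j,$$

where $A=\sum_j\rho_j^2\hat e_j^{\otimes2}$. With $M=\Sigma+(\mu-\hat\mu)^{\otimes2}$,

$$\mathbb E\|Y-\tilde Y\|^2=\operatorname{tr}\big((I-A)^2M\big)+\sum_j\hat\lambda_j\rho_j^2\sigma_j^2 .$$

Replacing $M$ by $\widehat\Sigma$ turns the right side into $\sum_j\hat\lambda_j\sigma_j^2$. This changes it by at most $C\zeta\log n$, because $\operatorname{tr}A\le4\log n$. By Lemma A.2,

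$$\mathbb E\|Y-\tilde Y\|^2\le D_{\widehat\Sigma}(r\log n)+Cn^{-a}\log n .$$

By Proposition 3.2, w.h.p. $\mathrm{TV}^2\le\hat L_r+n^{-a^2/64}$. If $r$ is accepted, the law of $V$ is therefore within $2n^{-a^2/128}$ of $\gamma$ in total variation. The law of $\tilde Y$ is at least as close to the Gaussian obtained by taking $V\sim\gamma$. Both laws have bounded fourth moments about $\hat\mu$, so Lemma A.4 bounds their $W_2$ distance by $Cn^{-a^2/512}$.

The grid has at most $1/a$ points. Hence w.h.p.

$$\Delta(P)\le D_{\widehat\Sigma}(r\log n)+Cn^{-a^2/512}\qquad\text{for every accepted }r.$$

Together with (6), this proves $\widehat\Delta\ge\Delta(P)$.

**4. Rates below $R_n(\Delta(P))$ are accepted.** Suppose that

$$r\log n\le R_n(\Delta(P))-8a\log n,\qquad\text{that is,}\qquad\delta\le n^{1-r-8a}.\tag{9}$$

Write $U=H(Y-\hat\mu)$, where $\|H\|_{op}^2\le n^a$ and $H\widehat\Sigma H^*=I_d$. The Gaussian vector $H(Z-\hat\mu)$ is at squared $L^2$ distance at most $n^a\delta$ from $U$. Its mean has norm at most $n^{a/2}\zeta$. Its covariance is within $n^a(\zeta+\delta)$ of $I_d$ in Hilbert–Schmidt norm. Using Lemma A.4 and $\zeta^2\le n^{2a}\delta$, we can couple $U$ with $U^0\sim\gamma$ so that

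$$\omega:=\mathbb E|U-U^0|^2\le Cn^{4a}\delta\le Cn^{1-r-4a}.$$

Put $V^0=\rho U^0+\sigma G$, which has law $\gamma$. By convexity of relative entropy,

$$\mathrm{KL}\le\mathbb E\sum_j\frac{\rho_j^2(U_j-U_j^0)^2}{2\sigma_j^2}\le n^a\omega .$$

Thus $B\,\mathrm{KL}\le Cn^{-a}$, and Pinsker's inequality gives $\mathrm{TV}\le Cn^{-a}$.

Moreover $\log m(U,V)=I(\rho)+\frac12(|V|^2-|G|^2)$, and likewise for $(U^0,V^0)$. Hence

$$\mathbb E\big|\log m(U,V)-\log m(U^0,V^0)\big|\le\sqrt{\omega d}+\omega/2\le Cn^{-a}.$$

Markov's inequality and Lemma A.3 with $x=a/2$ give $q\le Cn^{-a^2/32}$. By Proposition 3.2, $\mathbb E(\hat L_r)_+\le Cn^{-a^2/32}$. So $r$ is accepted w.h.p.

**5. Conclusion.** Write $R=R_n(\Delta(P))$. If $R\le(1+8a)\log n$, use (7). Otherwise some grid point satisfies both (9) and $r\log n\ge R-9a\log n$, and it is accepted w.h.p. In both cases,

$$\widehat\Delta\le\Delta(P)+D_\Sigma(R-10a\log n)+Cn^{-a^2/1000}.$$

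Since $R\ge\log(n/2)$, we have $10a\log n\le\eta R$. This completes the proof. $\square$

### A.2 Auxiliary results

**Lemma A.1.** *Let $\Gamma(Y)$ be the supremum of $\mathbb E\langle Y,Z\rangle$ over all couplings of $Y$ with a centered Gaussian $Z$ such that $\mathbb E\|Z\|^2\le1$. Then $\Delta(P)=\operatorname{tr}\Sigma-\Gamma(Y)^2$. Moreover $\Gamma$ is subadditive, $\Gamma(Y)^2\le\mathbb E\|Y\|^2$, and $\Gamma(\Pi Y)\le\Gamma(Y)$ for every orthogonal projection $\Pi$.*

*Proof.* For the identity, minimize $\mathbb E\|Y-\mu-xZ\|^2$ over $x\ge0$ when $\mathbb E\|Z\|^2=1$. This is the cone projection of [20]. Subadditivity holds because a coupling of $Y+Y'$ with $Z$ extends to a coupling of $(Y,Y')$ with $Z$. The last two claims follow from the Cauchy–Schwarz inequality and from $\langle\Pi Y,Z\rangle=\langle Y,\Pi Z\rangle$. $\square$

**Lemma A.2.** *For $R\le2\log n$, the $R$-profile of $S$ satisfies $I(\rho)\le R$ and $\sum_js_j\sigma_j^2\le D_S(R)+4n^{-a}\log n$.*

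*Proof.* The first claim holds because $\theta'\ge\theta$. For the second, $s_j\sigma_j^2=\min(s_j,\theta')$, so only the case $\theta'=n^{-a}>\theta$ needs an argument. In that case, sum the inequalities $\min(s_j,\theta')-\min(s_j,\theta)\le\theta'\log_+(s_j/\theta)$. $\square$

**Lemma A.3.** *Let $U,G\sim\gamma$ be independent, $V=\rho U+\sigma G$ and $I(\rho)\le2\log n$. For $x\in(0,1)$,*
$$\mathbb P\big(\log m(U,V)>I(\rho)+x\log n\big)\le n^{-x^2/8}.$$

*Proof.* We have $\log m(U,V)-I(\rho)=\frac12\sum_j(V_j-G_j)(V_j+G_j)$. The two factors are independent centered normals with variances $2(1\mp\sigma_j)$. At $t\in[0,1]$, the Laplace transform of this sum is therefore $\prod_j(1-t^2\rho_j^2)^{-1/2}$. By convexity this is at most $e^{t^2I(\rho)}$. Apply Markov's inequality with $t=x/4$. $\square$

**Lemma A.4.** *If $Q,Q'$ have fourth moments $M_4,M_4'$ about a common point, then*
$$W_2^4(Q,Q')\le8(M_4+M_4')\,\mathrm{TV}(Q,Q').$$
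*Also, $W_2^2(\mathcal N(u,\Theta),\gamma)\le|u|^2+\|\Theta-I_d\|_{HS}^2$.*

*Proof.* For the first bound, use a maximal coupling and the Cauchy–Schwarz inequality. For the second, couple $\xi\sim\gamma$ with $u+\Theta^{1/2}\xi$ and use $|\sqrt x-1|\le|x-1|$. $\square$

**Lemma A.5 (McDiarmid [16]).** *Let $F$ be a function of $n$ independent variables that changes by at most $h$ when one variable is changed. Then $\mathbb P(F>\mathbb EF+x)\le\exp(-2x^2/(nh^2))$ for all $x>0$.*

## B Proof of Theorem 4.3

### B.1 Main proof

We construct two random laws $P^0,P^1\in\mathcal P(\Sigma)$ whose samples are almost identically distributed. Put

$$t=\min\big(\max(\tau,1/n),\,n^{-a}\big),\qquad k_0=\lceil a\log_2n\rceil .$$

Split the eigenvectors of $\Sigma$ with nonzero eigenvalue into the following groups:

- the first eigenvector;
- a *main block*, formed by the others with eigenvalue above $2^{-k_0}$, with covariance $S$ and dimension $d\le2n^a$;
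- for each $k\ge k_0$, a *tail block*, formed by the others with eigenvalue in $(2^{-k-1},2^{-k}]$, with covariance $S_k$ and dimension at most $2^{k+1}$.

Empty blocks are ignored. Both laws are products over these groups, and the random factors are drawn independently. For a law $\pi$ on $\mathbb R^d$, write $S^{1/2}\pi$ for its image under $S^{1/2}$.

**1. Match the coincidence counts on the main block.** We use the Poisson moment matching method of [19, 21]. Put

$$s=n^{-8a},\qquad s_*=tn^{-17a},\qquad K=\lceil1/(8a)\rceil .$$

Let $q_1,\dots,q_K$ be the Lagrange basis polynomials for the nodes $1,\dots,K$. Define

$$\alpha_*=\frac{2n}{s_*},\qquad \alpha_l=\frac{2ns_*\,q_l(s_*/s)}{(ls)^2}.$$

Then $|\alpha_l|\le Cns_*/s^2$. Interpolating the monomial $x^{j-2}$ gives

$$\sum_l\alpha_l(ls)^j=\alpha_*s_*^j\qquad(2\le j\le K+1).\tag{10}$$

Define two random measures on $\mathbb R^d$. All numbers of atoms are independent Poisson variables, and all locations are i.i.d. with law $\gamma$. We write $\alpha_l^\pm$ for the positive and negative parts of $\alpha_l$.

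- $\Lambda_0$ has on average $\alpha_l^+e^{ls}$ atoms of mass $ls$, for each $l$. It also has a diffuse part $w\gamma$, where $w=2n-\sum_l\alpha_lls\ge3n/2$.
- $\Lambda_1$ has on average $\alpha_l^-e^{ls}$ atoms of mass $ls$, for each $l$, and $\alpha_*e^{s_*}$ atoms of mass $s_*$.

Draw a Poisson sample with intensity $\Lambda_i$, and let $F_j$ count the locations seen exactly $j$ times. By Poisson thinning, the $F_j$ are independent Poisson variables. Their means under $\Lambda_0$ and $\Lambda_1$ are respectively

$$\frac1{j!}\sum_l\alpha_l^+(ls)^j+w\mathbf 1_{j=1}\qquad\text{and}\qquad\frac1{j!}\Big(\sum_l\alpha_l^-(ls)^j+\alpha_*s_*^j\Big).$$

These agree for $j\le K+1$, by (10) and the choice of $w$. In both cases $\sum_{j\ge K+2}\mathbb EF_j\le Cn(Ks)^{K+1}\le Cs$. Given $(F_j)$, the distinct locations are i.i.d. with law $\gamma$. So the two Poisson samples are within $Cs$ in total variation.

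Let $\pi_i$ be $\Lambda_i$ normalized to mass one. By Chebyshev's inequality, w.h.p. $\Lambda_i$ has mass at least $3n/2$ and its Poisson sample has at least $n$ points. Given $\Lambda_i$ and the sample size, the first $n$ points in a random order are i.i.d. with law $\pi_i$. Hence

$$\mathrm{TV}\big(\mathbb E\pi_0^{\otimes n},\mathbb E\pi_1^{\otimes n}\big)\le Cn^{-a}.\tag{11}$$

**2. Restore the mean and covariance.** Put $\beta=n^{-a}$. W.h.p. every atom of $\pi_i$ has weight at most $Ks/n$, and $d^2Ks\le\beta^5$. Lemma B.1 then applies conditionally on the weights and gives laws $\tilde\pi_0,\tilde\pi_1$. If the bound on the weights fails, set $\tilde\pi_i=\gamma$. The main factor of $P^i$ is $S^{1/2}\tilde\pi_i$.

Replacing each observation, with probability $\beta$, by a fresh draw from $\gamma$ cannot increase total variation. Thus (11) holds for the laws $(1-\beta)\pi_i+\beta\gamma$. By Lemma B.1(ii), it also holds for the $\tilde\pi_i$.

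**3. Evaluate $\Delta$ on the main block.** Let $w_j$ and $\xi_j$ be the weights and locations of the atoms of $\pi_0$. By convexity of $W_2^2$ and Lemma B.1(i), w.h.p.

$$\Delta(S^{1/2}\tilde\pi_0)\le\sum_jw_j\big(|S^{1/2}\xi_j|^2+1\big)+4\beta^3/n .$$

The sum has expectation at most $Cs_*/s=Ctn^{-9a}$, and $t\ge1/n$. Hence $\Delta(S^{1/2}\tilde\pi_0)\le t$ w.h.p.

If $\tau<1/n$, then $t=1/n$, and $\pi_0$ has on average at most $Cns_*/s^2=Cn^{-a}$ atoms. In that case $\tilde\pi_0=\gamma$ w.h.p.

The law $\pi_1$ is purely atomic. By Markov's inequality, w.h.p. it has at most $e^{R'}:=n^{1+a}/s_*$ atoms. Since $1/t\le2n^a/(\tau+1/n)$,

$$R'\le R_n(\tau)+19a\log n+\log2 .\tag{12}$$

Lemma B.1(iii) gives $\Delta(S^{1/2}\tilde\pi_1)\ge D_S(R')-Cn^{-a/2}$ w.h.p.

**4. Fill the tail blocks.** Under $P^0$, the tail blocks are Gaussian. Under $P^1$, on block $k$, take the empirical measure of $N_k=n^22^{7k+2}$ standard Gaussian points. Apply Lemma B.1 with $\beta=2^{-k}$, and map the result by $S_k^{1/2}$.

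Draws from this empirical measure can be coupled with independent Gaussian draws until an atom is repeated. Among $n$ draws, a repetition has probability at most $n^2/N_k$. So block $k$ contributes at most $C2^{-k}$ to the total variation distance between the two samples. These contributions sum to at most $Cn^{-a}$, and so do the failure probabilities in Lemma B.1.

By Lemma B.1(iii) and (3), w.h.p. the values of $\Delta$ on the tail factors of $P^1$ sum to at least

$$\sum_{k\ge k_0}\big(\operatorname{tr}S_k-2^{1-k}\log N_k-C2^{-k/2}\big)\ge\sum_{k\ge k_0}\operatorname{tr}S_k-Cn^{-a/2}.$$

**5. Spend the remaining tolerance on the first coordinate.** Let $\varepsilon$ be a random sign and $G$ an independent standard normal. As $u$ runs over $[0,1]$, the value of $\Delta$ for $\sqrt u\,\varepsilon+\sqrt{1-u}\,G$ moves continuously from $0$ to $1-2/\pi>1/3$.

So there is a centered law on $\mathbb R$ with variance $\lambda_1$, fourth moment at most $3\lambda_1^2$, and $\Delta=(\tau-t)_+$. Use it for the first coordinate of both $P^0$ and $P^1$.

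**6. Conclusion.** Both laws are centered with covariance $\Sigma$. On a factor whose covariance has trace $v$, the squared norm has variance at most $3v^2$. By independence, $\mathbb E\|Y\|^4\le4$. Hence $P^0,P^1\in\mathcal P(\Sigma)$.

By Lemma B.2 and Steps 3 to 5, w.h.p. $\Delta(P^0)\le\tau$ and

$$\Delta(P^1)\ge\tau+D_S(R')+\sum_k\operatorname{tr}S_k-Cn^{-a/2}.$$

In Definition 2.1, choose $1-\rho_1^2=n^{-2a}$ and $\rho_j=0$ on the tail. This gives

$$D_\Sigma(R'+a\log n)\le n^{-2a}+D_S(R')+\sum_k\operatorname{tr}S_k .$$

By (12), $R'+a\log n\le(1+\eta)R_n(\tau)$. Therefore $\Delta(P^1)\ge\tau+g$ w.h.p.

Finally, Steps 2 and 4 show that $\mathbb E(P^0)^{\otimes n}$ and $\mathbb E(P^1)^{\otimes n}$ are within $Cn^{-a}$ in total variation. The two errors of any test, averaged over $P^0$ and $P^1$, thus sum to at least $1-Cn^{-a}$. Discarding the exceptional events costs at most $Cn^{-a^2/64}$, which proves the theorem. $\square$

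### B.2 Auxiliary results

**Lemma B.1.** *Let $S$ be a covariance on $\mathbb R^d$ with trace $v>0$, and let $\beta>0$ be smaller than a suitable absolute constant. Let $\pi=w_0\gamma+\sum_{j=1}^Nw_j\delta_{\xi_j}$ be a probability measure with i.i.d. $\xi_j\sim\gamma$ and fixed weights such that $nd^2\sum_{j\ge1}w_j^2\le\beta^5$.*

*There is a random law $\tilde\pi$ with mean $0$, covariance $I_d$ and $\int|S^{1/2}x|^4\,d\tilde\pi\le4v^2$, which equals $\gamma$ if $\pi=\gamma$. With probability at least $1-C\beta$, it satisfies:*

*(i) $\tilde\pi=(1-\beta)\pi+\beta\gamma'$, where $\gamma'$ is Gaussian and $W_2^2(\gamma',\gamma)\le4\beta^2/n$;*

*(ii) $\mathrm{TV}\big(\tilde\pi^{\otimes n},((1-\beta)\pi+\beta\gamma)^{\otimes n}\big)\le2\beta$;*

*(iii) if $w_0=0$, then $\Delta(S^{1/2}\tilde\pi)\ge D_S(\log N)-C\sqrt\beta\,v$.*

*Proof.* Put $\bar x=\int x\,d\pi$, $E=\int xx^\top d\pi-I_d$ and

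$$\epsilon=|\bar x|+\|E\|_{HS}+v^{-2}\Big|\int|S^{1/2}x|^4\,d(\pi-\gamma)\Big| .$$

By independence, $\mathbb E\epsilon^2\le Cd^2\sum_{j\ge1}w_j^2\le C\beta^5/n$. So $\epsilon\le\beta^2/\sqrt n$ with probability at least $1-C\beta$. Outside this event, set $\tilde\pi=\gamma$. On it, define $\tilde\pi$ by the mixture in (i), with $\gamma'=\mathcal N(u,\Theta)$ and

$$u=-\frac{1-\beta}\beta\,\bar x,\qquad\Theta=I_d-\frac{1-\beta}\beta E-uu^\top .$$

Then $|u|+\|\Theta-I_d\|_{HS}\le2\beta/\sqrt n$, so $\Theta$ is positive definite. By construction $\tilde\pi$ has mean $0$ and covariance $I_d$. Also $\int|S^{1/2}x|^4\,d\tilde\pi\le(3+\epsilon+C\beta)v^2\le4v^2$.

Lemma A.4 gives (i). The formula for the relative entropy of two Gaussians gives

$$\mathrm{KL}(\gamma'\|\gamma)\le|u|^2+\|\Theta-I_d\|_{HS}^2\le4\beta^2/n .$$

Then (ii) follows from convexity, tensorization and Pinsker's inequality.

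For (iii), the covariance of $S^{1/2}\pi$ dominates $(1-2\epsilon)S$. Proposition 3.1(ii) gives $\Delta(S^{1/2}\pi)\ge(1-2\epsilon)D_S(\log N)$. By convexity, $W_2^2(S^{1/2}\tilde\pi,S^{1/2}\pi)\le C\beta v$. Both values of $\Delta$ are at most $2v$, so they differ by at most $C\sqrt\beta\,v$. $\square$

**Lemma B.2.** *If a centered square-integrable $Y$ has independent components in countably many orthogonal subspaces, then its value of $\Delta$ is the sum of the values for the components.*

*Proof.* Projections of a Gaussian variable are Gaussian, which gives the lower bound. For the upper bound, take independent near-optimal couplings of the components with centered Gaussians. These Gaussians sum in $L^2$ to a Gaussian variable. $\square$

## References

[1] Y. Bai, X. Wu, A. Özgür. Information constrained optimal transport: from Talagrand, to Marton, to Cover. arXiv:2008.10249.

[2] C. Bouveyron, M. Fauvel, S. Girard. Kernel discriminant analysis and clustering with parsimonious Gaussian process models. *Stat. Comput.* 25, 2015.

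[3] C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

[4] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[5] E. del Barrio, J. A. Cuesta-Albertos, C. Matrán, J. M. Rodríguez-Rodríguez. Tests of goodness of fit based on the $L_2$-Wasserstein distance. *Ann. Statist.* 27, 1999.

[6] S. Deng, W. Li, X. Wu. Wasserstein identity testing. arXiv:1710.10457.

[7] K. Do Ba, H. L. Nguyen, H. N. Nguyen, R. Rubinfeld. Sublinear time algorithms for earth mover's distance. *Theory Comput. Syst.* 48, 2011.

[8] M. Hallin, G. Mordant, J. Segers. Multivariate goodness-of-fit tests based on Wasserstein distance. *Electron. J. Stat.* 15, 2021.

[9] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39, 1993.

[10] K. Kato, B. Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.

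[11] J. Kellner, A. Celisse. New normality test in high-dimension with kernel methods. arXiv:1404.3188.

[12] J. Kellner, A. Celisse. A one-sample test for normality with kernel methods. *Bernoulli* 25, 2019.

[13] B. Lee, I. Kim, C. Park. Minimax Wasserstein testing under differential privacy. arXiv:2610.14432.

[14] T. Liang. On the minimax optimality of estimating the Wasserstein metric. arXiv:1908.10324.

[15] H. Luschgy, G. Pagès. Sharp asymptotics of the functional quantization problem for Gaussian processes. *Ann. Probab.* 32, 2004.

[16] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[17] J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28, 2022.

[18] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54, 2008.

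[19] G. Valiant, P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

[20] B. Wang, P. Wei. Relative Wasserstein angle and the problem of the $W_2$-nearest Gaussian distribution. arXiv:2601.22355.

[21] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 2016.
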